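# A Short Proof of the Regret Bound for Optimistic Fair Probabilistic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the fair probabilistic multi-armed bandit problem, an agent randomizes over $K$ meta-arms to serve $N$ individual arms fairly. Guo, Zhang, Li, and Krunz showed that their optimistic algorithm FP-OFU has average max-min regret $O(K\sqrt{T}\log T)$ over $T$ rounds. Their proof uses three concentration arguments, one of which is the self-normalized inequality for vector martingales. We give a short, self-contained proof for the same algorithm, confidence radius, and regret. It applies Hoeffding's lemma once, to a scalar sequence, and otherwise needs only elementary least-squares algebra. A single determinant estimate both validates the confidence ellipsoids and sums their widths. Because the actions are probability vectors, the last ellipsoid also controls the rewards actually collected. The proof covers the fairness-constrained version too, gives explicit constants, and allows every value of the confidence parameter.

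**INDEX TERMS** Probabilistic multi-armed bandit, Max-min fairness, Optimism, Ridge regression, Regret analysis.

## I. INTRODUCTION

A wireless scheduler often has to activate a set of links without knowing what throughput each link will obtain in that set. Fair service may require randomizing over several sets. Guo et al. [1] model this as the fair probabilistic multi-armed bandit (FP-MAB) problem, in which links are arms and sets of links are meta-arms. Their main guarantee [1, Theorem 4] is that the algorithm FP-OFU has average max-min regret $O(K\sqrt T\log T)$.

The proof in [1] first validates the algorithm's confidence ellipsoids by quoting the self-normalized inequality of [2]. It then bounds a regret defined through mean rewards. Finally, it returns to realized rewards, using Azuma's inequality for the agent and Hoeffding's inequality for the benchmark.

This paper shows that one scalar concentration argument is enough. Our contributions are the following.

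(1) We validate the ellipsoids without a vector concentration inequality. The squared estimation error grows in each round by at most a quarter of that round's leverage, plus a scalar noise term. The leverages have to be summed for the regret bound anyway.

(2) We remove the separate concentration argument for realized rewards. Every selection vector sums to one, so an arm's total shortfall is bounded by the estimation error in the all-ones direction.

(3) We obtain Theorems 4 and 5 of [1] from one argument, with explicit constants. The confidence parameter need not be tuned to the horizon. Theorem 3 of [1] follows as a by-product.

## II. RELATED WORK

### A. Multi-Armed Bandit with Fairness Objectives

Max-min fairness is an instance of the concave objectives studied by Agrawal and Devanur [3], who keep a confidence interval for each entry of the mean matrix. In [4], the authors of [1] propose another algorithm with a smaller regret bound. These results concern different algorithms and do not imply the theorem for FP-OFU, which regresses on the selection vector and ignores which meta-arm was drawn. We know of no published proof for FP-OFU other than [1].

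### B. Confidence Ellipsoids for Least Squares

The standard analysis [2], [5, Chapters 19–20] integrates a family of supermartingales against a Gaussian measure and then uses a stopping time or a maximal inequality. Earlier, Lai and Wei [6] and Dani et al. [7] followed the squared error round by round. The latter work closes the recursion with Freedman's inequality and an induction, and it needs a larger radius than FP-OFU uses.

The work closest to our Lemma 2 converts online prediction guarantees into confidence sets. This line includes Abbasi-Yadkori et al. [8], Clerico et al. [9], Kirschner et al. [10], and Chen et al. [11]. In particular, [9, Section 1] describes the square-loss conversion for the forecaster of Vovk [12] and Azoury and Warmuth [13]. Lemma 2 is a direct version of that idea, with the forecast shrunk toward $1/2$, and we do not claim the idea as new.

Several other ingredients are also known. Lemma 1 is the classical elliptical potential bound [6], [13]. Equation (9) is a one-step form of the ridge regression identity in [14]. Charging confidence failures round by round is familiar from the analysis of UCB1 [15]. Equation (13) adapts the textbook fact that least-squares residuals sum to zero when the model has an intercept; we have not seen it used to replace Azuma's inequality in a bandit analysis. Our contribution is this replacement and the resulting complete proof at the exact radius of FP-OFU.

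## III. PROBLEM FORMULATION

There are $N$ arms and $K$ meta-arms. Playing meta-arm $i$ in round $t$ gives arm $n$ the reward $r(i,n,t)\in[0,1]$, which is zero if $n$ is not associated with $i$. The reward arrays are independent and identically distributed across rounds, and independent of the agent's randomization. Rewards within a round may be dependent. The unknown means of arm $n$ form the column vector $\mathbf g_n\in[0,1]^K$, and $\mathbf G=(\mathbf g_1,\dots,\mathbf g_N)$.

In round $t$, the agent uses the history $\mathcal H_{t-1}$ to choose a probability vector $\mathbf p_t\in\mathbb R^K$. It draws $a_t\sim\mathbf p_t$ and observes $y_{t,n}=r(a_t,n,t)$ for every $n$. Hence

$$\mathbb E[y_{t,n}\mid\mathcal H_{t-1}]=\mathbf p_t^\top\mathbf g_n. \tag{1}$$

### A. Max-min Fairness Objective

Let $\mathcal F_1$ be the probability simplex and $U_1(\mathbf p,\mathbf G)=\min_n\mathbf p^\top\mathbf g_n$. Let $\mathbf p^*$ maximize $U_1(\cdot,\mathbf G)$ over $\mathcal F_1$, with value $U_1^*$. The benchmark draws $b_1,\dots,b_T$ independently from $\mathbf p^*$, and the regret is

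$$R_T=\min_n\sum_{t=1}^T r(b_t,n,t)-\min_n\sum_{t=1}^T y_{t,n}. \tag{2}$$

### B. Reward Maximization Subject to Fairness Constraint

Here each arm $n$ has a target selection fraction $d_n$. The set $\mathcal F_2$, assumed nonempty, consists of the probability vectors that give, for every $n$, total mass at least $d_n$ to the meta-arms associated with $n$. Put $U_2(\mathbf p,\mathbf G)=\sum_n\mathbf p^\top\mathbf g_n$. Now $\mathbf p^*$ maximizes $U_2(\cdot,\mathbf G)$ over $\mathcal F_2$, with value $U_2^*$, and the regret is

$$R_T=\sum_n\sum_{t=1}^T r(b_t,n,t)-\sum_n\sum_{t=1}^T y_{t,n}. \tag{3}$$

## IV. THE FP-OFU ALGORITHM

Fix $\lambda>0$ and $0<\delta\le1$. For $t\ge0$, define

$$V_t=\lambda I+\sum_{s=1}^t\mathbf p_s\mathbf p_s^\top,\qquad \hat{\mathbf g}_{t,n}=V_t^{-1}\sum_{s=1}^t y_{s,n}\mathbf p_s,\qquad \|\mathbf z\|_t^2=\mathbf z^\top V_t\mathbf z. \tag{4}$$

With $\ell_t=\log(1+t/(\lambda\delta))$, the confidence sets of [1, Equation (15)] are

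$$M_{t,n}=\{\boldsymbol\theta\in[0,1]^K:\|\boldsymbol\theta-\hat{\mathbf g}_{t,n}\|_t\le\beta_t\},\qquad \beta_t=\sqrt{K\ell_t}+\sqrt{\lambda K}. \tag{5}$$

In particular, $M_{0,n}$ is the whole cube. Alg. 1 restates FP-OFU, with each set indexed by the number of completed rounds. The case of an empty set is left unspecified in [1]; we use the cube in its place. Ties may be broken by any measurable rule.

**Algorithm 1** FP-OFU [1] for objective $j\in\{1,2\}$. In each round $t=1,\dots,T$:

1. Choose $(\mathbf p_t,\tilde{\mathbf G}_t)$ to maximize $U_j$, subject to $\mathbf p_t\in\mathcal F_j$ and $\tilde{\mathbf g}_{t,n}\in M_{t-1,n}$ for every column $n$.
2. Draw $a_t\sim\mathbf p_t$, play it, and update (4) and (5).

### A. Concentration and Reward Bounds

The *leverage* of round $t$ is $h_t=\mathbf p_t^\top V_t^{-1}\mathbf p_t$.

**Lemma 1.** *For every $t\ge1$, we have $0\le h_t<1$ and $\sum_{s=1}^t h_s\le K\log(1+t/\lambda)$.*

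Let $m_{t,n}=1$ if $\mathbf g_n\notin M_{t,n}$, which we call a *miss*, and $m_{t,n}=0$ otherwise. We charge one unit for a miss before time $T$, and $T$ units for a miss at time $T$:

$$X_n=\sum_{t=0}^{T-1}m_{t,n}+T\,m_{T,n}.$$

**Lemma 2.** *For every arm $n$, $\mathbb E[X_n]\le3\lambda\delta$.*

*Proof outline*: We bound the one-round increase of $\|\mathbf g_n-\hat{\mathbf g}_{t,n}\|_t^2$, sum it using Lemma 1, and apply Markov's inequality. Sections A and B of the Appendix prove the two lemmas.

The next lemma is deterministic. It says that each arm collects nearly what the optimistic model promises it. Put

$$C_T=(2\beta_T+1)\sqrt{KT\log(1+T/\lambda)}+\beta_T\sqrt{T+\lambda K}. \tag{6}$$

For fixed $\lambda$ and $T\ge2$, we have $C_T=O\big(K\sqrt{T\log T\,\log(T/\delta)}\big)$.

**Lemma 3.** *On every sample path and for every arm $n$,*

$$\sum_{t=1}^T y_{t,n}\ \ge\ \sum_{t=1}^T\mathbf p_t^\top\tilde{\mathbf g}_{t,n}-C_T-X_n. \tag{7}$$

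*Proof outline*: The leverages bound the gap between promised and mean rewards. The last ellipsoid bounds the gap between mean and realized rewards. See Section C of the Appendix.

### B. Performance Analysis Under Max-min Fairness Objective

**Theorem 1.** *For all $K,N,T\ge1$, $\lambda>0$, and $0<\delta\le1$, the regret (2) of FP-OFU with $j=1$ satisfies*

$$\mathbb E[R_T]\le C_T+6N\lambda\delta.$$

*In particular, for fixed $\lambda$ and $N$, it is $O(K\sqrt T\log T)$ whenever $T\ge2$ and $1/T\le\delta\le1$.*

*Proof outline*: By optimism, each promised reward in (7) is at least $U_1^*$ unless a miss has just occurred. See Section D of the Appendix.

**Remark 1:** Theorem 1 contains [1, Theorem 4]. The proof there sets $\delta=1/T$ and absorbs an additive term $2N+2N/T$ into the $O(\cdot)$ [1, Equation (63)]. For that choice, our only dependence on $N$ is the term $6\lambda N/T$. Theorem 1 also covers the horizon-independent setting $\lambda=1$, $\delta=0.01$ used in the simulations of [1].

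### C. Performance Analysis Under Fairness Constraint

**Theorem 2.** *For the same range of parameters, FP-OFU with $j=2$ has $\mathbf p_t\in\mathcal F_2$ in every round, and its regret (3) satisfies*

$$\mathbb E[R_T]\le N(C_T+6\lambda\delta).$$

*For fixed $\lambda$, this is $O(NK\sqrt T\log T)$ whenever $T\ge2$ and $1/T\le\delta\le1$.*

*Proof outline*: We sum (7) over the arms and use optimism again. See Section D of the Appendix. This gives [1, Theorem 5].

## V. MORE DISCUSSIONS ON THE PROOF

### A. Differences from Existing Proof Techniques

Table 1 compares our proof with [1] and with the shortest alternative that we could assemble from the literature. That alternative combines the conversion of [9] with the textbook regret analysis of [5]. Our proof needs no multivariate integral, stopping time, maximal inequality, or quoted regret theorem.

TABLE 1: Tools used in each step.

| Step | Proof in [1] | Assembled from [5], [9] | This paper |
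|---|---|---|---|
| Validity of ellipsoids | Self-normalized inequality; bias–noise split | Regret theorem for a forecaster; Ville's inequality | Identity (9), Lemma 1, Hoeffding's lemma |
| Sum of widths | Truncated potential bound | Truncated potential bound | Lemma 1 again |
| Agent's realized rewards | Azuma's inequality | Azuma's inequality | Normal equations |
| Benchmark's rewards | Hoeffding's inequality | $\mathbb E\min\le\min\mathbb E$ | $\mathbb E\min\le\min\mathbb E$ |
| Concentration arguments | Three | Two | One |

### B. Coverage at All Times

Theorem 3 of [1] states that, with probability at least $1-\delta$, a given arm never has a miss. We do not need this statement, but it follows from Equation (11) of the Appendix. Comparing the sum with an integral and substituting $t=\lambda\delta(e^\ell-1)$ gives

$$\sum_{t\ge1}\Pr(m_{t,n}=1)\le\lambda\delta\int_0^\infty e^{-\ell/2-4\sqrt{\lambda\ell}}\,d\ell\le\lambda\delta\int_0^\infty e^{-4\sqrt{\lambda\ell}}\,d\ell=\frac\delta8 .$$

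This also closes a small gap. The passage from (38) to (40) in [1] uses $2\log(1/\delta)+K\log(1+t/\lambda)\le K\ell_t$, which fails, for example, when $K\le2$ and $\delta<1$.

## VI. CONCLUSIONS

*Contributions:* We proved both regret guarantees of FP-OFU from first principles, for the confidence sets and regret definitions of [1].

*Key findings:* With bounded rewards, the leverage bound and Hoeffding's lemma suffice to validate the ellipsoids. With actions in the simplex, the ellipsoids already control the realized rewards.

## VII. APPENDIX

We use Hoeffding's lemma [16]: if $Y\in[0,1]$ has mean $\mu$, then

$$\mathbb E\,e^{c(Y-\mu)}\le e^{c^2/8}\quad\text{for all real }c. \tag{8}$$

Indeed, the logarithm of the left side vanishes at $c=0$ together with its derivative. Its second derivative is the variance of a distribution on $[0,1]$, which is at most $1/4$.

In Sections B and C we fix an arm, drop the index $n$, and write $\mu_t=\mathbf p_t^\top\mathbf g$.

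### A. Proof of Lemma 1

*Proof:* Clearly $h_t\ge0$. Since $V_{t-1}=V_t-\mathbf p_t\mathbf p_t^\top$,

$$0<\frac{\det V_{t-1}}{\det V_t}=\det(I-V_t^{-1}\mathbf p_t\mathbf p_t^\top)=1-h_t\le e^{-h_t}.$$

Multiplying over rounds gives $\exp(\sum_{s\le t}h_s)\le\det V_t/\lambda^K$. Every eigenvalue of $V_t$ is at most $\lambda+t$, because $\|\mathbf p_s\|_2\le1$. ■

### B. Proof of Lemma 2

*Proof:* Let $Z_t=\|\mathbf g-\hat{\mathbf g}_t\|_t^2$, $\hat y_t=\mathbf p_t^\top\hat{\mathbf g}_{t-1}$, and $\rho_t=y_t-\hat y_t$. Completing the square in the ridge loss gives, for $\boldsymbol\theta\in\mathbb R^K$,

$$L_t(\boldsymbol\theta):=\lambda\|\boldsymbol\theta\|_2^2+\sum_{s\le t}(y_s-\mathbf p_s^\top\boldsymbol\theta)^2=\min L_t+\|\boldsymbol\theta-\hat{\mathbf g}_t\|_t^2 .$$

Using this at time $t-1$, we get

$$L_t(\hat{\mathbf g}_{t-1}+\mathbf z)-\min L_{t-1}=\|\mathbf z\|_{t-1}^2+(\rho_t-\mathbf p_t^\top\mathbf z)^2=\|\mathbf z\|_t^2-2\rho_t\mathbf p_t^\top\mathbf z+\rho_t^2 .$$

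The minimum over $\mathbf z$ is $(1-h_t)\rho_t^2$, attained at $\mathbf z=\rho_tV_t^{-1}\mathbf p_t$. Since $Z_t=L_t(\mathbf g)-\min L_t$,

$$Z_t-Z_{t-1}=(y_t-\mu_t)^2-(1-h_t)(y_t-\hat y_t)^2. \tag{9}$$

Put $q_t=(1-h_t)\hat y_t+h_t/2$ and $u_t=q_t-\mu_t$. Convexity of the square and $|y_t-\frac12|\le\frac12$ give $(y_t-q_t)^2\le(1-h_t)(y_t-\hat y_t)^2+h_t/4$. Therefore

$$Z_t-Z_{t-1}\le\frac{h_t}4+D_t,\qquad D_t:=(y_t-\mu_t)^2-(y_t-q_t)^2=2u_t(y_t-\mu_t)-u_t^2. \tag{10}$$

The number $u_t$ is determined by $\mathcal H_{t-1}$. So (1) and (8), with $c=4u_t$, give $\mathbb E[e^{2D_t}\mid\mathcal H_{t-1}]\le1$. Hence $\mathbb E\exp(2\sum_{s\le t}D_s)\le1$.

Summing (10), and using $Z_0\le\lambda K$, Lemma 1, and $\delta\le1$, we obtain

$$Z_t\le\lambda K+\tfrac14K\ell_t+\sum_{s\le t}D_s.$$

A miss means $Z_t>\beta_t^2=\lambda K+K\ell_t+2K\sqrt{\lambda\ell_t}$. As $K\ge1$, this forces $\sum_{s\le t}D_s>\frac34\ell_t+2\sqrt{\lambda\ell_t}$. By Markov's inequality,

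$$\Pr(m_t=1)\le e^{-\frac32\ell_t-4\sqrt{\lambda\ell_t}}\le\Big(1+\frac t{\lambda\delta}\Big)^{-3/2}. \tag{11}$$

Since $m_0=0$,

$$\mathbb E[X]\le\int_0^\infty\Big(1+\frac t{\lambda\delta}\Big)^{-3/2}dt+T\cdot\frac{\lambda\delta}T=3\lambda\delta.\qquad ■$$

### C. Proof of Lemma 3

*Proof:* Let $\mathbf z_t=\tilde{\mathbf g}_t-\mathbf g$, so that $|\mathbf p_t^\top\mathbf z_t|\le1$. If $m_{t-1}=0$, then $M_{t-1}$ contains both $\mathbf g$ and $\tilde{\mathbf g}_t$, and

$$\|\mathbf z_t\|_t^2=\|\mathbf z_t\|_{t-1}^2+(\mathbf p_t^\top\mathbf z_t)^2\le4\beta_T^2+1.$$

In that case Cauchy–Schwarz gives $\mathbf p_t^\top\mathbf z_t\le\sqrt{h_t}\,\|\mathbf z_t\|_t\le(2\beta_T+1)\sqrt{h_t}$. Using $\sum_t\sqrt{h_t}\le\sqrt{T\sum_th_t}$ and Lemma 1,

$$\sum_{t=1}^T(\mathbf p_t^\top\tilde{\mathbf g}_t-\mu_t)\le(2\beta_T+1)\sqrt{KT\log(1+T/\lambda)}+\sum_{t=0}^{T-1}m_t. \tag{12}$$

Next, (4) gives $V_T(\mathbf g-\hat{\mathbf g}_T)=\lambda\mathbf g+\sum_t(\mu_t-y_t)\mathbf p_t$. Take the inner product with the all-ones vector $\mathbf 1$. We have $\mathbf 1^\top\mathbf p_t=1$, $\mathbf 1^\top\mathbf g\ge0$, and $\|\mathbf 1\|_T^2=T+\lambda K$, so

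$$\sum_{t=1}^T(\mu_t-y_t)\le\mathbf 1^\top V_T(\mathbf g-\hat{\mathbf g}_T)\le\sqrt{T+\lambda K}\;\|\mathbf g-\hat{\mathbf g}_T\|_T. \tag{13}$$

The left side is also at most $T$. It is therefore at most $\beta_T\sqrt{T+\lambda K}+Tm_T$. Adding this bound to (12) proves (7). ■

### D. Proof of Theorems 1 and 2

*Proof:* Fix a round $t$. In $\mathbf G$, replace each column $n$ having $m_{t-1,n}=1$ by $\tilde{\mathbf g}_{t,n}$. The resulting matrix, paired with $\mathbf p^*$, is feasible in Step 1 of Alg. 1. Each replacement lowers $U_j(\mathbf p^*,\cdot)$ by at most one, so $U_j(\mathbf p_t,\tilde{\mathbf G}_t)\ge U_j^*-\sum_nm_{t-1,n}$. With $W=\sum_nX_n$, it follows that

$$\sum_{t=1}^TU_j(\mathbf p_t,\tilde{\mathbf G}_t)\ge TU_j^*-W. \tag{14}$$

By Lemma 2, $\mathbb E[W]\le3N\lambda\delta$.

For $j=1$, every arm has $\mathbf p_t^\top\tilde{\mathbf g}_{t,n}\ge U_1(\mathbf p_t,\tilde{\mathbf G}_t)$. Thus (7) and (14) give

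$$\min_n\sum_{t=1}^Ty_{t,n}\ge TU_1^*-C_T-2W.$$

The benchmark satisfies $\mathbb E\min_n\sum_tr(b_t,n,t)\le\min_n\mathbb E\sum_tr(b_t,n,t)=TU_1^*$. Taking expectations proves Theorem 1.

For $j=2$, summing (7) over $n$ and applying (14) gives

$$\sum_n\sum_{t=1}^Ty_{t,n}\ge TU_2^*-NC_T-2W.$$

The benchmark has expectation $TU_2^*$, and $\mathbf p_t\in\mathcal F_2$ by construction. Taking expectations proves Theorem 2. ■

## REFERENCES

[1] Z. Guo, C. Zhang, M. Li, and M. Krunz, "Fair probabilistic multi-armed bandit with applications to network optimization," *IEEE Transactions on Machine Learning in Communications and Networking*, 2024.

[2] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Advances in Neural Information Processing Systems*, vol. 24, 2011.

[3] S. Agrawal and N. R. Devanur, "Bandits with concave rewards and convex knapsacks," in *Proc. of ACM Conference on Economics and Computation*, 2014.

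[4] Z. Guo, C. Zhang, M. Li, and M. Krunz, "Efficient fair probabilistic multi-armed bandit for real-time resource allocation in spectrum sharing," in *Proc. of IEEE DySPAN*, 2025.

[5] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[6] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, vol. 10, no. 1, pp. 154–166, 1982.

[7] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *Proc. of COLT*, 2008.

[8] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Online-to-confidence-set conversions and application to sparse stochastic bandits," in *Proc. of AISTATS*, 2012.

[9] E. Clerico, H. Flynn, W. Kotłowski, and G. Neu, "Confidence sequences for generalized linear models via regret analysis," arXiv:2504.16555, 2025.

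[10] J. Kirschner et al., "Confidence estimation via sequential likelihood mixing," arXiv preprint, 2025.

[11] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy, "Self-normalized martingales and uniform regret bounds for linear regression," arXiv:2605.01628, 2026.

[12] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, no. 2, pp. 213–248, 2001.

[13] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, no. 3, pp. 211–246, 2001.

[14] F. Zhdanov and V. Vovk, "Competing with Gaussian linear experts," arXiv:0910.4683, 2009.

[15] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, pp. 235–256, 2002.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.
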